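# Heavy-Tailed Combination Tests on Overlapping Data: Poisson Cluster Limits and Worst-Case Size without Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of heavy-tailed combination tests under asymptotic dependence rests on multivariate regular variation, which is hard to check. We study instead $n$ arbitrary tests with uniform null p-values, computed from independent sources, each of which is used by at most $k$ tests. Every pair of tests may share data. We prove that if $k=o(\sqrt{n/\log n})$, every limit of the point process of the smallest p-values is a Poisson cluster process. This can fail when $k$ has order $\sqrt n$. For fixed $k$, the limits are exactly those produced by independent blocks of $k$ p-values. The limit theorems also hold for correlated Gaussian sources with bounded condition number when $k=n^{o(1)}$. For fixed $k$, we deduce all null limit laws of equally weighted heavy-tailed combination statistics with tail index $\gamma<2$. When $k\to\infty$ within the ranges above, we find the exact asymptotic worst-case size of the harmonic mean test, the Simes test and the Pareto tests with $\gamma<1$, at fixed levels $\alpha<1-e^{-1/2}$. In particular, the sharp critical value for the reciprocal harmonic mean is $\log(n/k)+(1+o(1))(\log k)/|\log(1-\alpha)|$.

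## 1 Introduction

### 1.1 Background

The Cauchy combination test (Liu and Xie, 2020) and the harmonic mean p-value (Wilson, 2019) are often applied to many p-values whose dependence is unknown. Gui, Mao, Wang and Wang (2025) proved that tests of this kind with tail index $\gamma\le1$ are asymptotically valid under every multivariate regularly varying (MRV) copula. Chakraborty et al. (2025) obtained parallel results. Without any assumption on the copula, the harmonic mean needs a correction factor of order $\log n$ (Vovk and Wang, 2020).

Gui et al. name three limitations of the MRV theory: the assumption is hard to verify, the level must tend to zero, and the number $n$ of tests is fixed. Later work relaxes some of these in particular settings. Liu (2026) studies second-order calibration at small levels. Ota (2026) treats fixed levels in a Gaussian factor model. Yang and Xue (2026) allow growing dimension when simultaneous extremes are negligible.

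One example of Gui et al. suggests another approach. They show that tests on overlapping gene sets can be asymptotically dependent, and they verify MRV for minimum-p, Simes and heavy-tailed tests within the sets. In this situation the analyst may know little about the copula, but knows which data enter which test. What does this information alone imply about the smallest p-values? How should a combination test be calibrated if nothing else is known?

Functions of independent variables in which each variable is used at most $k$ times are called *read-$k$ families*. They satisfy a generalized Hölder inequality and concentration bounds (Finner, 1992; Gavinsky et al., 2015; Saks et al., 2026), but these do not identify limit laws. The usual routes to compound Poisson limits are a sparse dependency graph (Arratia et al., 1989; Barbour et al., 1992) or mixing (Hsing et al., 1988; Davis and Hsing, 1995). Nguyen and Fithian (2025) use dependency graphs in multiple testing. These routes are unavailable here, because the dependency graph can be complete already for $k=2$. We know of no earlier limit theorem for rare events that assumes only a bound on the overlap.

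### 1.2 Our contributions

Our main result describes the dependence that shared data can create among rare events. For independent sources and $k=o(\sqrt{n/\log n})$, events of probability $O(1/n)$ asymptotically occur in independent clusters. No smoothness, monotonicity, symmetry or regular variation is needed. The range of $k$ is optimal up to the factor $\sqrt{\log n}$. The result extends to well-conditioned Gaussian sources when $k=n^{o(1)}$.

For fixed $k$, this reduces arbitrary overlap to independent blocks of size $k$. We obtain all null limit laws of equally weighted heavy-tailed statistics with $\gamma<2$. We also obtain a fixed-level version of the validity theorem of Gui et al. as $n\to\infty$, under a condition on the $k$-dimensional marginals alone.

For $k\to\infty$ within the stated ranges, we compute exact asymptotic worst-case sizes at fixed levels below $1-e^{-1/2}$. The correction for the harmonic mean and Simes tests is governed by $\log k$ in place of $\log n$. We add a finite-sample bound and a power comparison with Bonferroni's test.

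### 1.3 Notations

Write $[n]=\{1,\dots,n\}$ and $Y_B=(Y_j)_{j\in B}$. A *configuration* is a counting measure $c=\sum_l\delta_{x_l}$. Its number of points is $|c|$, and $c(g)=\sum_l g(x_l)$. Point processes on $[0,\infty)$ converge in distribution with respect to the vague topology. A *limit* means a limit in distribution along a subsequence as $n\to\infty$. The sources, the tests and $k$ may all change with $n$.

## 2 Heavy-tailed combination test

Under the global null, the p-values $P_1,\dots,P_n$ are uniform on $(0,1)$. All statements about p-values refer to this null, except Proposition 4.5. We use equal weights.

Following Gui et al. (2025), let $\mathscr R^*_{-\gamma}$ consist of the continuous distribution functions $F$ that increase strictly on a support $[x_*,\infty)$ and whose tail $1-F$ varies regularly with index $-\gamma$. The combination test rejects for large values of $\sum_iQ_F(1-P_i)$, where $Q_F$ is the quantile function. We normalize this sum as
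$$
S_n=\sum_{i=1}^n\psi_n(nP_i)-\int_1^n\psi_n(x)\,dx,\qquad \psi_n(x)=\frac{Q_F(1-x/n)}{Q_F(1-1/n)}.
$$

**Example 2.1 (Pareto and harmonic mean tests).** The Pareto transformation gives the combined p-value
$$
P^{(\gamma)}_{\rm comb}=n\Big(\sum_iP_i^{-1/\gamma}\Big)^{-\gamma}.
$$
For $\gamma=1$ this is the harmonic mean $P_{\rm HMP}$, so that $1/P_{\rm HMP}=\sum_i1/(nP_i)$.

We also consider $P_{\rm Simes}=\min_r nP_{(r)}/r$ (Simes, 1986). All these statistics are functions of the point process
$$
\xi_n=\sum_{i=1}^n\delta_{nP_i},\qquad N_n(x)=\xi_n[0,x].
$$

## 3 Overlapping tests

### 3.1 Definition and examples

**Definition 3.1 (Overlap).** Let $Y_1,\dots,Y_m$ be random elements of standard Borel spaces, called *sources*. Sets $A_1,\dots,A_n\subset[m]$ have *overlap at most $k$* if each $j\in[m]$ belongs to at most $k$ of them. A random variable or event indexed by $i$ is *local* if it is determined by $Y_{A_i}$.

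The p-values are assumed local throughout. Neither $m$ nor the sizes of the sets are restricted.

**Assumption 1.** The overlap is at most $k\ge1$, and one of the following holds.

- **(I)** The sources are independent, and $k^2\log n=o(n)$.
- **(G)** The sources are real and jointly Gaussian, the condition number of their covariance matrix is at most a constant $\kappa$, and $k=n^{o(1)}$.

For independent sources we put $\kappa=1$. Giving each test a private source of randomness preserves either condition. Conservative p-values can therefore be randomized to smaller uniform ones, and our upper bounds on size hold for them too.

**Example 3.1 (Gene sets).** The sources are gene-level statistics, and $k$ is the largest number of sets containing one gene. Under (G), this is a growing version of Example 3.8 of Gui et al. (2025), with arbitrary tests within the sets.

**Example 3.2 (Networks).** Each pair of $n$ units produces an independent observation, and test $i$ uses all observations involving unit $i$. Then $k=2$, although every two tests share data.

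**Example 3.3 (Independent blocks).** The p-values form independent groups of size at most $k$, with arbitrary dependence within groups. We call this a *$k$-block model*.

### 3.2 Asymptotic dependence structure

Let $\nu$ be a measure on nonempty configurations. The *Poisson cluster process* with cluster measure $\nu$ is the sum of the configurations in a Poisson process of intensity $\nu$. Its Laplace functional is
$$
\mathcal L_\nu(g)=\exp\Big\{-\int\big(1-e^{-c(g)}\big)\,\nu(dc)\Big\},\qquad g\ge0.
$$

**Theorem 3.1 (Rare events occur in independent clusters).** *Suppose that Assumption 1 holds. Let $E_i$ be local events with $\max_i\mathbb P(E_i)=O(1/n)$, and let $U_i$ be local marks in a standard Borel space. Put $\xi=\sum_i1_{E_i}\delta_{U_i}$. There are measures $\nu_n$ of bounded total mass on finite nonempty configurations such that*
$$
\sup_{g\ge0}\big|\mathbb E e^{-\xi(g)}-\mathcal L_{\nu_n}(g)\big|\longrightarrow0,\tag{3.1}
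$$
*where the supremum is over measurable functions.*

The proof rests on an entropy inequality (Lemma S1). It says that if revealing some sources leaves every event unlikely, then it hardly changes the probability that no event occurs. We use this to show that, given $E_i$, the process splits into a cluster around $i$ and a nearly independent copy of itself.

Let $\mathcal N_k$ be the set of measures $\nu$ on configurations in $[0,\infty)$ with $1\le|c|\le k$ such that $\int c[0,x]\,\nu(dc)=x$ for all $x\ge0$.

**Theorem 3.2 (Limits of the smallest p-values).** *Under Assumption 1, the sequence $\xi_n$ is tight, and the following hold.*

*(i) Every limit of $\xi_n$ is a Poisson cluster process.*

*(ii) If $k$ is fixed, its cluster measure belongs to $\mathcal N_k$. Conversely, every $\nu\in\mathcal N_k$ arises from a sequence of $k$-block models.*

*(iii) The process $\xi_n$ converges to the unit-rate Poisson process if*
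$$
\limsup_n\operatorname{Var}N_n(x)\le x\quad\text{for every }x>0.\tag{3.2}
$$

Condition (3.2) involves only pairs of p-values. Theorem 3.1 also gives an analogue, for nonnegative summands, of Khinchin's theorem on sums of independent small terms.

**Corollary 3.3.** *Under Assumption 1, let $f_i\ge0$ be local with $\max_i\mathbb Ef_i=O(1/n)$. Every limit of $\sum_if_i$ is infinitely divisible.*

The exponent $1/2$ in the range of $k$ cannot be increased.

**Proposition 3.4.** *For every $b\in(0,1]$ there are models with independent sources and overlap at most $b\sqrt n$ in which $N_n(1)$ converges to a law that is not infinitely divisible.*

## 4 Combination test under overlap

### 4.1 Asymptotic validity for fixed overlap

Let $0<\gamma<2$. If $\xi$ is the Poisson cluster process of $\nu\in\mathcal N_k$, define the limit in probability
$$
Z_\nu=\lim_{M\to\infty}\Big\{\int_{[0,M]}x^{-1/\gamma}\,\xi(dx)-\int_1^Mx^{-1/\gamma}\,dx\Big\}.\tag{4.1}
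$$
Write $Z_0$ for this variable when $\xi$ is the unit-rate Poisson process. It is the stable limit of $S_n$ under independence. Let $z_\alpha$ be its upper $\alpha$-quantile.

**Theorem 4.1 (Reduction to blocks).** *Fix $k$ and $F\in\mathscr R^*_{-\gamma}$ with $\gamma<2$. Under Assumption 1, $S_n$ is tight and each of its limits has the law of some $Z_\nu$ with $\nu\in\mathcal N_k$. Each such law arises from $k$-block models. Consequently, for every $t$,*
$$
\sup\,\limsup_n\mathbb P(S_n>t)=\sup_{\nu\in\mathcal N_k}\mathbb P(Z_\nu>t),
$$
*whether the left supremum ranges over all sequences of models satisfying Assumption 1 or only over $k$-block models.*

We next give conditions under which the critical value for independence needs no correction. Let $K_{n,r}(\mathbf x)$ be the joint cumulant of $N_n(x_1),\dots,N_n(x_r)$. It depends only on the $r$-dimensional marginals of the p-values.

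**Theorem 4.2 (Validity at a fixed level).** *Fix $k$, $\alpha\in(0,1)$ and $F\in\mathscr R^*_{-\gamma}$.*

*(i) If $\gamma<2$ and both Assumption 1 and (3.2) hold, then $\mathbb P(S_n>z_\alpha)\to\alpha$.*

*(ii) Suppose that $\gamma\le1$, that the sources are independent with overlap at most $k$, and that*
$$
K_{n,r}(t\mathbf x)-tK_{n,r}(\mathbf x)\to0\quad\text{for all }t>0,\ \mathbf x\in(0,\infty)^r,\ 2\le r\le k.\tag{4.2}
$$
*Then $\limsup_n\mathbb P(S_n>z_\alpha)\le\alpha$.*

Condition (4.2) is an averaged, $k$-dimensional form of the homogeneity that MRV provides. For instance, it holds for independent blocks with a common MRV survival copula.

### 4.2 Exact worst-case size for growing overlap

The next result makes no assumption on the joint tails.

**Theorem 4.3.** *Suppose that Assumption 1 holds and $k\to\infty$. Fix $0<a\le1/2$, and let $\mathcal R_n$ be any one of the rejection events*
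$$
\Big\{\frac1{P_{\rm HMP}}\ge\log\frac nk+\frac{\log k}a\Big\},\qquad
\Big\{P_{\rm Simes}\le\frac a{\log k}\Big\},\qquad
\big\{P^{(\gamma)}_{\rm comb}\le(1-\gamma)a\big\},
$$
*with $0<\gamma<1$ in the last case. Then*
$$
\limsup_n\mathbb P(\mathcal R_n)\le1-e^{-a}.
$$
*In each case there are $k$-block models for which $\mathbb P(\mathcal R_n)\to1-e^{-a}$.*

The choice $a=|\log(1-\alpha)|$ therefore gives asymptotic worst-case size exactly $\alpha$. For independent sources and $k\sim n^\theta$ with $0<\theta<1/2$, the sharp critical value for $1/P_{\rm HMP}$ is asymptotic to $(1-\theta+\theta/a)\log n$. The corresponding values are $\log n$ under independence and $(\log n)/\alpha$ under arbitrary dependence.

Variance bounds and Markov's inequality alone give the weaker bound $a$ in Theorem 4.3. Corollary 3.3 is what makes the answer exact. The elementary argument has the advantage of working in finite samples.

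**Proposition 4.4.** *Let the overlap be at most $k$, with sources that are independent or Gaussian with condition number at most $\kappa$. For all $n$, $k$ and $s,t>0$,*
$$
\mathbb P\Big(\frac1{P_{\rm HMP}}\ge1+\log^+\frac{2ns}{\kappa k}+s+t\Big)\le\frac1t\Big\{1+\log\Big(1+\frac{\kappa kt}{2s}\Big)\Big\}.
$$
*In particular, $t=\{1+\log(1+2\kappa k)\}/\alpha$ and $s=t/4$ give a test of level $\alpha$.*

### 4.3 Comparison with the Bonferroni test

Knowing the overlap makes it possible to detect weak dense signals.

**Proposition 4.5.** *Suppose that Assumption 1 holds under the alternative, with $k=n^{o(1)}$. Let each $P_i$ have a density that is at most $D$ everywhere and at least $1+\delta$ on $(0,x_0)$, for fixed $D,\delta,x_0>0$. At a fixed level $\alpha$, the test at the end of Proposition 4.4 has power tending to one. Every test of level $\alpha$ under arbitrary dependence, including Bonferroni's, has power at most $D\alpha$.*

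## 5 Discussion

The overlap $k$ can be counted from the design. Together with independence or good conditioning of the sources, it replaces assumptions on the joint tail and gives a theory at fixed levels with $n\to\infty$.

Several questions remain open. For independent sources, we have not settled the range between $\sqrt{n/\log n}$ and $\sqrt n$. We have not optimized the range of $k$ for Gaussian sources, treated unequal weights, or evaluated the supremum in Theorem 4.1. We also give no convergence rates or numerical study. Since Theorem 4.3 is asymptotic in $\log k$, Proposition 4.4 is the appropriate result when a guarantee is needed for given $n$ and $k$.

---

# Supplementary Information

## S1 More notations and background

Put $T_j=\{i:j\in A_i\}$, so that $|T_j|\le k$, and $A_J=\bigcup_{i\in J}A_i$. For independent sources, we define conditional expectations given $Y_B$ by integrating out the other sources. This operation preserves locality. The following three facts are standard.

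**Variance.** For local square-integrable $f_i$,
$$
\operatorname{Var}\sum_if_i\le\kappa k\sum_i\operatorname{Var}f_i.\tag{S1}
$$
For independent sources, reveal them in order. Only the terms $i\in T_j$ contribute to the $j$th martingale difference, so Cauchy–Schwarz gives (S1). For Gaussian sources with covariance $\Sigma$, it suffices to work in one Wiener chaos of order $d\ge1$, since projection onto a chaos preserves locality. There $d\,\mathbb Ef^2=\mathbb E\langle\nabla f,\Sigma\nabla f\rangle$, and $|\sum_i\nabla f_i|^2\le k\sum_i|\nabla f_i|^2$.

**Concentration.** For independent sources and local $h_i\ge0$, Finner's (1992) inequality states that $\mathbb E\prod_ih_i\le\prod_i(\mathbb Eh_i^k)^{1/k}$. Hence a sum $X$ of local variables in $[0,b]$, with mean $\mu$, satisfies
$$
\mathbb Ee^{uX/(kb)}\le\exp\{\mu(e^u-1)/(kb)\},\qquad u\in\mathbb R.\tag{S2}
$$
The resulting Chernoff bounds are
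$$
\mathbb P(X\ge x)\le\Big(\frac{e\mu}x\Big)^{x/(kb)},\qquad
\mathbb P\big(\pm(X-\mu)\ge\delta\big)\le\exp\Big\{-\frac{\delta^2}{2kb(\mu+\delta)}\Big\}.\tag{S3}
$$

**Entropy.** Suppose that $n$ events have probabilities $p_i$ with sum $\mu$. Both $\sum_ip_i\log(1/p_i)$ and the Shannon entropy of the set of events that occur are at most
$$
\sum_ip_i\log(e/p_i)\le\mu\log(en/\mu)\le\mu\log n+1.\tag{S4}
$$

## S2 Two lemmas for the main theorem

The sources are independent in this section.

**Lemma S1.** *Let $D_s$ be local events with $\sum_s\mathbb P(D_s)\le\lambda$. Suppose that $B\subset[m]$ satisfies $\mathbb P(D_s\mid Y_B)\le\varepsilon$ for all $s$. Put $Z=\mathbb P(\text{no }D_s\text{ occurs}\mid Y_B)$. Then*
$$
\operatorname{Var}Z\le2k\varepsilon(\lambda\log n+1).\tag{S5}
$$
*With $v=2k\varepsilon\{(\lambda+1)\log n+1\}$, every integer $l\ge1$ satisfies*
$$
\mathbb P\big(|Z-\mathbb EZ|>l(2\sqrt v+k\varepsilon)\big)\le4^{-l}+\exp\Big\{-\frac1{2k\varepsilon(\lambda+1)}\Big\}.\tag{S6}
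$$

*Proof.* Relabel the sources so that $B=\{1,\dots,|B|\}$, and let $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$ for $j\le|B|$. Let $R$ be the set of indices $s$ for which $D_s$ occurs, and put $Z_j=\mathbb P(R=\varnothing\mid\mathcal F_j)$.

The event $\{R\subset T_j\}$ does not depend on $Y_j$, so revealing $Y_j$ leaves its conditional probability unchanged. Therefore $Z_j-Z_{j-1}=\beta_j-\beta_j'$, where
$$
\beta_j=\mathbb P(\varnothing\ne R\subset T_j\mid\mathcal F_{j-1}),\qquad
\beta'_j=\mathbb P(\varnothing\ne R\subset T_j\mid\mathcal F_j).
$$
Both numbers lie in $[0,k\varepsilon]$. By Taylor's formula, the relative entropy of Bernoulli$(\beta'_j)$ from Bernoulli$(\beta_j)$ is at least $(\beta_j'-\beta_j)^2/(2k\varepsilon)$. Data processing thus bounds the increment by a conditional mutual information:
$$
\mathbb E(Z_j-Z_{j-1})^2\le2k\varepsilon\,I(R;Y_j\mid\mathcal F_{j-1}).
$$
These informations sum to $I(R;Y_B)$, which is at most the entropy of $R$. Now (S4) gives (S5).

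For (S6) we use the John–Nirenberg iteration. Put $M_j=\mathbb E(|R|\mid\mathcal F_j)$. Its final value is a sum of local variables in $[0,\varepsilon]$. By (S2) and Doob's inequality, $\mathbb P(\max_jM_j>\lambda+1)$ is at most the second term in (S6).

Applying (S5) conditionally gives $\operatorname{Var}(Z\mid\mathcal F_j)\le v$ on $\{M_j\le\lambda+1\}$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $j>\tau_l$ with $|Z_j-Z_{\tau_l}|\ge2\sqrt v$. On $\{\tau_l<\infty,\ M_{\tau_l}\le\lambda+1\}$, Kolmogorov's maximal inequality bounds the conditional probability of $\tau_{l+1}<\infty$ by $1/4$. Hence
$$
\mathbb P\big(\tau_l<\infty,\ \max_jM_j\le\lambda+1\big)\le4^{-l}.
$$
The increments of $Z_j$ are at most $k\varepsilon$ in absolute value, so $\tau_l=\infty$ implies $|Z-\mathbb EZ|\le l(2\sqrt v+k\varepsilon)$. ∎

For local events $E_s$ of probabilities $p_s\le p$, define
$$
q_s^B=\mathbb P(E_s\mid Y_B),\qquad h(B)=\sum_s\mathbb E\big[q_s^B\,1\{q_s^B>2p\}\big].
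$$
The next lemma bounds $h$ by an additive function of $B$. It uses the chain-rule argument behind Shearer's lemma, as in Gavinsky et al. (2015).

**Lemma S2.** *If $\sum_sp_s\le\lambda$, there is a measure $\sigma$ on $[m]$, of total mass at most $\lambda\log n+1$, such that $h(B)\le6\sigma(B)$ for every $B$.*

*Proof.* Ignore events of probability zero. Under $\mathbb P(\cdot\mid E_s)$, let $I_{sj}$ be the expected relative entropy of the conditional law of $Y_j$ given $Y_1,\dots,Y_{j-1}$ from the original law of $Y_j$. The chain rule gives $\sum_jI_{sj}=\log(1/p_s)$.

The law of $Y_B$ given $E_s$ has density $q_s^B/p_s$. Put $\phi(x)=x\log x-x+1$. The chain rule within $B$ and convexity of relative entropy give
$$
\mathbb E\,\phi(q_s^B/p_s)\le\sum_{j\in B}I_{sj}.
$$
We have $\phi\ge0$ everywhere and $\phi(x)\ge x/6$ for $x\ge2$. Thus $\sigma(\{j\})=\sum_sp_sI_{sj}$ satisfies $h(B)\le6\sigma(B)$, and (S4) bounds its mass. ∎

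## S3 Proofs of theoretical results

### S3.1 Proof of Theorem 3.1 for independent sources

We prove a uniform statement, which is also needed for Gaussian sources. Case (I) follows by taking $p=\lambda/n$.

**Proposition S3.** *Fix $\lambda,\zeta>0$, and let $p\le n^{-\zeta}$ and $k^2p\log n\to0$. Then (3.1) holds, with $\nu_n$ of mass at most $\lambda$, uniformly over all models with independent sources, overlap at most $k$, $\max_i\mathbb P(E_i)\le p$ and $\sum_i\mathbb P(E_i)\le\lambda$.*

*Proof.* Give each index $s$ a private uniform source $G_s$. Set
$$
\eta=\max\{k^2p\log n,\ 1/\log n\},\qquad\tau=\frac{kp\log n}{\sqrt\eta},\qquad\varepsilon=p^{3/4},\qquad r=\lceil10/\zeta\rceil.
$$
Then $\eta\to0$ and $k\tau\le\sqrt\eta$. For large $n$ we also have $2p\le\varepsilon<1$ and $k\varepsilon\le n^{-\zeta/4}$. All estimates below are uniform in the model and in $g$.

**Step 1: Remove indices that read too much information.** Take $\sigma$ from Lemma S2. Since $\sum_i\sigma(A_i)\le k(\lambda\log n+1)$, the events $E_i$ with $\sigma(A_i)>\tau$ have total probability at most $(\lambda+1)\sqrt\eta$. Discard these indices, which changes $\xi$ with probability $o(1)$.

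From now on all indices are retained ones, and $\mu=\sum_s\mathbb P(E_s)$. Every set $J$ of indices satisfies
$$
h(A_J)\le6|J|\tau.\tag{S7}
$$

**Step 2: Define the clusters.** Let
$$
H_i=\{s:q_s^{A_i}>\varepsilon\},\qquad C_i=\sum_{s\in H_i}1_{E_s}\delta_{U_s},\qquad
\nu_n(dc)=\frac1{|c|}\sum_i\mathbb P(E_i,\ C_i\in dc).
$$
The set $H_i$ is determined by $Y_{A_i}$, and it contains $i$ on $E_i$. Thus $\nu_n$ is carried by nonempty configurations and has mass at most $\lambda$.

Given $g\ge0$, put $D_s=E_s\cap\{G_s>e^{-g(U_s)}\}$. Let $V(J)$ be the event that no $D_s$ with $s\in J$ occurs, and let $V$ be the event that no $D_s$ occurs at all. Given the original sources, $V$ has probability $e^{-\xi(g)}$. Steps 3 and 4 will prove
$$
\sum_i\big|\mathbb P(E_i\cap V)-\mathbb P(V)\,\mathbb P(E_i\cap V(H_i))\big|\to0.\tag{S8}
$$

**Step 3: Estimates that survive conditioning on a rare event.** Fix $\delta\in(0,1)$, and put $Z_i=\mathbb P(V(H_i^c)\mid Y_{A_i})$. For large $n$, each of the following fails with probability at most $n^{-2}$:
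$$
|H_i|\le rk,\qquad\sum_{s\notin H_i}q_s^{A_i}\le\mu+\delta,\qquad|Z_i-\mathbb P(V)|\le\delta.\tag{S9}
$$

For the first, $|H_i|$ is a sum of local indicators with mean at most $h(A_i)/\varepsilon\le6kp^{1/4}(\log n)^{3/2}$. Apply the first bound in (S3).

For the second, the sum consists of the local variables $q_s^{A_i}1\{q_s^{A_i}\le\varepsilon\}$ and has mean at most $\mu$. Apply the second bound in (S3) with $b=\varepsilon$.

For the third, apply (S6) to the local events $D_s\cap\{q_s^{A_i}\le\varepsilon\}$, with $B=A_i$ and $l=\lceil3\log n\rceil$. The variable in Lemma S1 is then $Z_i$, and $l(2\sqrt v+k\varepsilon)\to0$. Moreover, $|\mathbb EZ_i-\mathbb P(V)|\le h(A_i)\to0$.

We need one more estimate, simultaneously over all possible values of $H_i$. For a deterministic set $J$ with $|J|\le rk$, put
$$
L_J=\sum_sq_s^{A_J}\,1\{q_s^{A_J}\le2p\}.
$$
By (S7), $\mathbb EL_J\ge\mu-6r\sqrt\eta$. Let $\Gamma$ be the event that $L_J\ge\mu-\delta$ for all such $J$. By (S3) with $b=2p$, for large $n$,
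$$
\mathbb P(\Gamma^c)\le(n+1)^{rk}\exp\Big\{-\frac{\delta^2}{16kp(\lambda+1)}\Big\}\le n^{-2}.\tag{S10}
$$
The last inequality uses $k^2p\log n\to0$.

**Step 4: Separate the cluster from the remaining events.** Condition on a value $y$ of $Y_{A_i}$ for which $E_i$ and (S9) hold. Then $H=H_i$ and $B=A_H$ are fixed, and $A_i\subset B$. Put
$$
X=\sum_{s\notin H}q_s^B\,1\{q_s^B>2p\}.
$$
For $s\in H$ we have $q_s^B\in\{0,1\}$, so these indices contribute nothing to $L_H$. Hence $X=\sum_{s\notin H}q_s^B-L_H$. By the tower property and (S9),
$$
\mathbb E(X\mid y)\le\mu+\delta-(\mu-\delta)\mathbb P(\Gamma\mid y)\le2\delta+\lambda\,\mathbb P(\Gamma^c\mid y).\tag{S11}
$$

Let $Z'$ be the probability, given $Y_B$, that none of the events $D_s\cap\{q_s^B\le2p\}$ with $s\notin H$ occurs. Given $y$, these are local events of the remaining independent sources, and their probabilities sum to at most $\lambda+1$. Thus (S5) gives
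$$
\operatorname{Var}(Z'\mid y)\le4kp\{(\lambda+1)\log n+1\}=o(1).
$$
Put $Z''=\mathbb P(V(H^c)\mid Y_B)$. Then $|Z''-Z'|\le X$ and $\mathbb E(Z''\mid y)=Z_i$, so
$$
\mathbb E\big(|Z''-Z_i|\,\big|\,y\big)\le2\,\mathbb E(X\mid y)+o(1).
$$
Since $Y_B$ determines $V(H)$, we have $\mathbb P(V\mid y)=\mathbb E(1_{V(H)}Z''\mid y)$. Together with (S9) and (S11), this gives
$$
\big|\mathbb P(V\mid y)-\mathbb P(V)\,\mathbb P(V(H)\mid y)\big|\le5\delta+2\lambda\,\mathbb P(\Gamma^c\mid y)+o(1).
$$
Integrate over these values of $y$ and sum over $i$. The exceptional events in (S9) and (S10) contribute $O(1/n)$. The left side of (S8) is therefore at most $5\lambda\delta+o(1)$. As $\delta$ is arbitrary, (S8) follows.

**Step 5: Integrate.** Averaging over the $G_s$ in (S8) gives
$$
\mathbb E\big[|\xi|e^{-\xi(g)}\big]=\mathbb Ee^{-\xi(g)}\int|c|\,e^{-c(g)}\,\nu_n(dc)+o(1).\tag{S12}
$$
This is an approximate form of the classical Palm identity for infinitely divisible point processes. For $\theta\ge0$, put
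$$
\Phi(\theta)=\mathbb Ee^{-\xi(g)-\theta|\xi|},\qquad\Psi(\theta)=\int e^{-c(g)-\theta|c|}\,\nu_n(dc).
$$
Applying (S12) to $g+\theta$ shows that $(\Phi e^{-\Psi})'=o(1)$ uniformly in $\theta$. Also $|\Phi(\theta)-\mathbb P(\xi=0)|\le e^{-\theta}$ and $0\le\Psi(\theta)\le\lambda e^{-\theta}$. Integrating up to a sufficiently slowly growing value of $\theta$ yields
$$
\Phi(0)e^{-\Psi(0)}=\mathbb P(\xi=0)+o(1).
$$
The case $g=0$ identifies the right side as $\exp(-\int d\nu_n)+o(1)$. Multiplying by $e^{\Psi(0)}\le e^\lambda$ proves (3.1). ∎

### S3.2 Proof of Theorem 3.1 for Gaussian sources

Let $\mathbb P(E_s)\le\lambda/n$. Center and rescale the sources so that their covariance $\Sigma$ has eigenvalues in $[2,2\kappa]$. Write $Y=W+X$ with independent $W\sim N(0,\Sigma-I)$ and $X\sim N(0,I)$. Given $W$, the sources are independent. Put $q_s=\mathbb P(E_s\mid W)$ and $\mu(W)=\sum_sq_s$.

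**The events remain rare given $W$.** Two conditionally independent copies of $Y$ given $W$ have canonical correlations at most $\rho=1-1/(2\kappa)$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) therefore gives $\mathbb Eq_s^2\le\mathbb P(E_s)^{2/(1+\rho)}$. With $4\zeta=(1-\rho)/(1+\rho)$, we obtain
$$
\sum_s\mathbb Eq_s^2=O(n^{-4\zeta}),\qquad\operatorname{Var}\mu(W)\to0.\tag{S13}
$$
The second statement follows from (S1) for the sources $W$, since $k=n^{o(1)}$.

With probability tending to one, $\max_sq_s\le n^{-\zeta}$ and $\mu(W)\le\lambda+1$. On this event, Proposition S3 applies conditionally with $p=n^{-\zeta}$. It gives a measure $\nu_{n,W}$ of mass at most $\lambda+1$, whose construction is measurable in $W$. Set $\nu_{n,W}=0$ elsewhere.

**The conditional law hardly depends on $W$.** Define $D_s$ from $g$ as in Step 2, let $R$ be the set of indices for which $D_s$ occurs, and put $\pi_J(w)=\mathbb P(R=J\mid W=w)$. These functions are smooth, and we omit those that vanish identically. The sum $\sum_{J\subset T_j}\pi_J$ does not depend on $w_j$. By Cauchy–Schwarz,
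$$
(\partial_j\pi_\varnothing)^2=\Big(\sum_{\varnothing\ne J\subset T_j}\partial_j\pi_J\Big)^2\le k\max_sq_s\sum_J\frac{(\partial_j\pi_J)^2}{\pi_J}.
$$
The vector $u=\nabla\pi_J/\pi_J$ is the mean of $X$ given $R=J$ and $W=w$. Jensen's inequality applied to $e^{\langle u,X\rangle}$ gives $e^{|u|^2}\le e^{|u|^2/2}/\pi_J$, that is, $|u|^2\le2\log(1/\pi_J)$. Summing over $j$ and using (S4),
$$
|\nabla\pi_\varnothing|^2\le2k\,(\max_sq_s)\{\mu(W)\log n+1\}.
$$
The Gaussian Poincaré inequality, Cauchy–Schwarz and (S13) now give
$$
\operatorname{Var}\pi_\varnothing(W)=O(kn^{-2\zeta}\log n)=o(1),
$$
uniformly in $g$.

Since $\pi_\varnothing(W)=\mathbb E(e^{-\xi(g)}\mid W)$, the variable $\mathcal L_{\nu_{n,W}}(g)$ is within $o(1)$ in $L^1$ of the constant $\mathbb Ee^{-\xi(g)}$. It lies in $[e^{-\lambda-1},1]$, so its logarithm is within $o(1)$ in $L^1$ of its own mean. Thus (3.1) holds with $\nu_n=\mathbb E\nu_{n,W}$. ∎

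### S3.3 Proof of Theorem 3.2

Tightness follows from $\mathbb EN_n(x)\le x$. Let $\xi$ be a limit. By Fatou's lemma, its mean measure is dominated by Lebesgue measure. In particular, the restrictions of $\xi_n$ to each $[0,M]$ converge.

(i) Apply Theorem 3.1 with $E_i=\{nP_i\le M\}$ and $U_i=nP_i$. The restriction of $\xi$ to $[0,M]$ is a limit of Poisson cluster processes, and hence is infinitely divisible as a point process. Since $M$ is arbitrary, so is $\xi$. Every infinitely divisible point process has Laplace functional $\mathcal L_\nu$ for a unique measure $\nu$ on nonempty locally finite configurations (Daley and Vere-Jones, 2008, Section 10.2).

(ii) For fixed $k$, (S1) makes $N_n(x)$ uniformly integrable. Thus $\int c[0,x]\,d\nu=x$. For $u>0$, (S2) and Fatou's lemma give
$$
\int\big(e^{uc[0,x]}-1\big)\,d\nu=\log\mathbb Ee^{u\xi[0,x]}\le\frac{x+1}k\big(e^{uk}-1\big).
$$
For Gaussian sources, apply (S2) conditionally on $W$, on the event $\{\mu(W)\le x+1\}$, whose probability tends to one. Letting $u\to\infty$ shows that $c[0,x]\le k$ for $\nu$-almost every $c$. Hence $\nu\in\mathcal N_k$.

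Conversely, fix $\nu\in\mathcal N_k$ and put $M=\sqrt n$. Let $\nu^M$ be the image of $\nu$ under restriction to $[0,M]$, with the empty configuration removed. Its mass is at most $M$. For large $n$, let each of $\lfloor n/k\rfloor$ independent blocks draw a configuration from $(k/n)\nu^M$, taking the empty one with the remaining probability. Assign its points, divided by $n$, to uniformly chosen distinct positions in the block. Fill the other positions with independent uniforms on $(M/n,1)$.

Each resulting p-value is uniform. Make the fewer than $k$ leftover p-values independent and uniform. For compactly supported $g\ge0$,
$$
\mathbb Ee^{-\xi_n(g)}=\Big(1-\frac kn\int(1-e^{-c(g)})\,d\nu\Big)^{\lfloor n/k\rfloor}+o(1)\longrightarrow\mathcal L_\nu(g).
$$

(iii) Condition (3.2) gives uniform integrability, so the mean measure of $\xi$ is Lebesgue measure. By Fatou's lemma,
$$
\int c[0,x]^2\,d\nu=\operatorname{Var}\xi[0,x]\le x=\int c[0,x]\,d\nu.
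$$
Almost every cluster is therefore a single point. ∎

### S3.4 Proof of Corollary 3.3

Suppose that $\sum_if_i$ converges to $W$ along a subsequence, and fix $M>0$. Using private sources, draw conditionally independent $U_i\sim\mathrm{Poisson}(Mf_i)$. The local events $E_i=\{U_i\ge1\}$ have probability $O(1/n)$.

The sum $\sum_iU_i$ converges to a variable $\Pi_M$ that is Poisson$(MW)$ given $W$. Theorem 3.1 with $g(u)=\theta u$ shows that the law of $\Pi_M$ is a limit of compound Poisson laws, so it is infinitely divisible. Since $\Pi_M/M\to W$ in distribution as $M\to\infty$, the same holds for $W$. ∎

### S3.5 Proof of Proposition 3.4

Take $\lfloor b\sqrt n\rfloor$ independent uniform sources. For each pair $\{j,l\}$, use the uniform p-value $\max(Y_j,Y_l)^2$. Complete the list to $n$ p-values with independent uniforms. For large $n$ the overlap is at most $b\sqrt n$.

The number of shared sources below $n^{-1/2}$ converges to $M\sim\mathrm{Poisson}(b)$. Hence $N_n(1)$ converges to $\binom M2$ plus an independent Poisson variable. The generating function of $\binom M2$ is $u_0+u_1z+O(z^3)$ with $u_0,u_1>0$. The coefficient of $z^2$ in its logarithm is $-u_1^2/(2u_0^2)<0$, and adding the Poisson variable does not change this coefficient. An infinitely divisible law on the nonnegative integers with an atom at zero is compound Poisson, for which this coefficient is nonnegative. ∎

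### S3.6 Proof of Theorem 4.1

By regular variation, $\psi_n(x)\to x^{-1/\gamma}$ locally uniformly on $(0,\infty)$. Fix $\beta\in(1/2,1/\gamma)$. Potter's bounds and the lower bound on the support of $F$ give $|\psi_n(x)|\le Cx^{-\beta}$ on $[1,n)$ for large $n$.

Pass to a subsequence along which $\xi_n\to\xi$. By Theorem 3.2, its cluster measure $\nu$ lies in $\mathcal N_k$. Almost surely $\xi$ has no point at $0$ or at a given $M\ge1$. Therefore
$$
\sum_i\psi_n(nP_i)1\{nP_i\le M\}-\int_1^M\psi_n
$$
converges to the expression in braces in (4.1). The rest of $S_n$ has mean zero and, by (S1), variance $O(M^{1-2\beta})$ uniformly in $n$. The increments in (4.1) beyond $M$ have mean zero and variance at most $k\int_M^\infty x^{-2/\gamma}dx$. Thus $Z_\nu$ exists and $S_n\to Z_\nu$.

The converse follows from Theorem 3.2(ii). Finally, $Z_\nu$ is infinitely divisible, and its Lévy measure is the image of $\nu$ under $c\mapsto\int x^{-1/\gamma}c(dx)$. This measure has infinite mass, so the law of $Z_\nu$ is continuous. The tail probabilities therefore converge at every $t$. ∎

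### S3.7 Proof of Theorem 4.2

Part (i) follows from Theorem 3.2(iii) and the preceding proof.

For (ii), let $\nu\in\mathcal N_k$ belong to a limit of $\xi_n$. By (S2), moments of the counts converge, so
$$
K_{n,r}(\mathbf x)\to\int\prod_{l=1}^rc[0,x_l]\,\nu(dc).
$$
These limits, for $r\le k$, determine the moment measures and hence the factorial moment measures of $\nu$ up to order $k$. As $|c|\le k$, inclusion–exclusion then determines $\mathcal L_\nu$, and hence $\nu$. Condition (4.2) therefore implies that the image of $\nu$ under division of all points by $t$ is $t\nu$.

For a cluster with points $x_j$, put $R=(\sum_j1/x_j)^{-1}$ and $\theta_j=R/x_j$, so that $\sum_j\theta_j=1$. By homogeneity, $\nu$ factors in these coordinates as $dR\,H(d\theta)$. The identity
$$
1=\int c[0,1]\,d\nu=\int\sum_j\theta_j\,H(d\theta)
$$
shows that $H$ is a probability measure. Thus $\xi$ has points $R_l/\theta_{lj}$, where the $R_l$ form a unit-rate Poisson process. This is the cluster form familiar from Davis and Hsing (1995). For $\gamma\le1$,
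$$
\int_{[0,M]}x^{-1/\gamma}\,\xi(dx)=\sum_lR_l^{-1/\gamma}\sum_j\theta_{lj}^{1/\gamma}1\{R_l\le M\theta_{lj}\}\le\sum_{l:R_l\le M}R_l^{-1/\gamma}.
$$
Hence $Z_\nu\le Z_0$ almost surely in this coupling, and $\mathbb P(Z_\nu>z_\alpha)\le\alpha$. ∎

### S3.8 Proof of Theorem 4.3

We use the following result of Łuczak, Mieczkowska and Šileikis (2017). If $X_1,\dots,X_d$ are independent, identically distributed and nonnegative, with $d\ge5$ and mean at most $x<1/(2d-1)$, then
$$
\mathbb P\Big(\sum_lX_l\ge1\Big)\le\max\{1-(1-x)^d,\ (dx)^d\}.
$$
Let $W\ge0$ be infinitely divisible with $\mathbb EW\le a\le1/2$. Applying the result to its $d$th convolution root with $x=a/d$, and letting $d\to\infty$, gives $\mathbb P(W\ge1)\le1-e^{-a}$.

Now let $W_n=\sum_if_n(P_i)$ with $f_n\ge0$ and $\limsup\mathbb EW_n\le a$. Corollary 3.3, Fatou's lemma and the portmanteau theorem give
$$
\limsup_n\mathbb P\big(W_n+o_{\mathbb P}(1)\ge1\big)\le1-e^{-a}.\tag{S14}
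$$

**Upper bound for the harmonic mean.** Split $\sum_i1/(nP_i)$ into three parts. The terms with $nP_i<1$ sum to $O_{\mathbb P}(1)$: the probability of a point below $\delta$ is at most $\delta$, and the terms with $\delta\le nP_i<1$ have total mean $\log(1/\delta)$. The terms with $nP_i>k$ have total mean $\log(n/k)$ and, by (S1), variance at most $\kappa$. Therefore
$$
\frac a{\log k}\Big(\frac1{P_{\rm HMP}}-\log\frac nk\Big)=W_n+o_{\mathbb P}(1),\qquad
W_n=\frac a{\log k}\sum_i\frac{1\{1\le nP_i\le k\}}{nP_i}.\tag{S15}
$$
Since $\mathbb EW_n=a$, (S14) applies.

**Upper bound for Simes.** Put $b=a/\log k$. The test rejects exactly when $N_n(br)\ge r$ for some $r\ge1$. If this occurs with $r\le k$, then, as in Hommel (1983),
$$
W_n=\sum_i\frac{1\{nP_i\le bk\}}{\lceil nP_i/b\rceil}\ge1,\qquad\mathbb EW_n=b\sum_{r\le k}\frac1r\to a.
$$
If it occurs with $2^lk<r\le2^{l+1}k$, then $N_n(2^{l+1}kb)\ge2^lk$. For $b\le1/4$, (S1) and Chebyshev's inequality bound the probability of this event by $8\kappa b2^{-l}$. The sum over $l\ge0$ tends to zero, so (S14) applies.

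**Upper bound for Pareto.** Put $b=(1-\gamma)a$. The test rejects exactly when
$$
W_n=\sum_i\min\big\{1,(b/(nP_i))^{1/\gamma}\big\}\ge1.
$$
Here $\mathbb EW_n\le b/(1-\gamma)=a$, so (S14) applies again.

**Lower bounds.** Use $\lfloor n/k\rfloor$ independent blocks of size $k$, with independent leftover p-values.

For the harmonic mean, fix $a'\in(0,a)$ and put $u=a'k/n$. With probability $u$ a block is active, and its p-values are independent uniforms on $(0,u)$. Otherwise they are independent uniforms on $(u,1)$. In an active block, $\sum_i1\{nP_i\ge1\}/(nP_i)$ has mean $\log(a'k)/a'$ and variance at most $1/a'$. Such a block thus contributes $a/a'+o_{\mathbb P}(1)$ to $W_n$ in (S15), and $a/a'>1$. Some block is active with probability tending to $1-e^{-a'}$. Let $a'\uparrow a$ slowly.

For the other two tests, the combined p-value of all $n$ tests is at most $n/k$ times that of any one block. It suffices to find a block whose combined p-value is at most $b'=bk/n$ with probability at least $(1-o(1))ak/n$.

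For Simes, use Hommel's construction. With probability $b'/r$, for $r=1,\dots,k$, draw $r$ randomly chosen p-values uniformly from $((r-1)b'/k,\,rb'/k]$. Draw all other p-values uniformly from $(b',1)$. The marginals are uniform, and the block rejects with probability $b'\sum_{r\le k}1/r\sim ak/n$.

For Pareto, Vovk and Wang (2020, Propositions 9 and 12) show the following. For each $\theta<1$ and all large $k$, the variable $\theta P^{(\gamma)}_{\rm comb}/(1-\gamma)$, formed from $k$ p-values, fails to be valid under arbitrary dependence at every level. Some coupling therefore satisfies
$$
\mathbb P\big(P^{(\gamma)}_{\rm comb}\le b'\big)>\frac{\theta b'}{1-\gamma}=\frac{\theta ak}n.
$$
Let $\theta\uparrow1$ slowly. ∎

### S3.9 Proof of Proposition 4.4

Put $X_i=1/(nP_i)$ and $b=2s/(\kappa k)$. The sum $\sum_i\min(X_i,b)$ has mean at most $1+\log^+(nb)$. Let $\Delta$ be its deviation from that sum's exact mean. By (S1), $\mathbb E\Delta^2\le2\kappa kb=4s$, and hence $\mathbb E(\Delta-s)^+\le\mathbb E\Delta^2/(4s)\le1$.

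The event in the proposition implies
$$
(\Delta-s)^++\sum_i\min\{(X_i-b)^+,t\}\ge t.
$$
The sum has mean at most $\int_b^{b+t}dy/y=\log(1+t/b)$. Markov's inequality completes the proof. ∎

### S3.10 Proof of Proposition 4.5

The terms of $\sum_i1/(nP_i)$ with $k/n<P_i<x_0$ have total mean at least $(1+\delta)\log(x_0n/k)=(1+\delta-o(1))\log n$. By (S1), their sum has variance at most $\kappa D$. The critical value is at most $(1+o(1))\log n$, so the power tends to one.

For the second claim, let $f_i$ be the density of $P_i$. Mix the alternative, with weight $1/D$, and the product law with densities $(D-f_i)/(D-1)$, with weight $1-1/D$. The mixture has uniform marginals. A test of level $\alpha$ under this mixture has power at most $D\alpha$ under the alternative. ∎
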